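\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\norm}[1]{\lVert #1\rVert}

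\title{Affine- and noise-consistent monomial-agnostic computation\\ of vanishing ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate bases of vanishing ideals are usually computed from points that have been both preprocessed and perturbed. Kera and Hasegawa proved that gradient normalization makes this computation consistent under a uniform scaling of the points. We show that an arbitrarily small linear distortion can destroy that consistency, and we construct a polynomial-time, monomial-agnostic algorithm for which it extends to affine maps and bounded noise. For any prescribed $c\in(1,\sqrt2]$, the algorithm has the following properties: i) if the points are mapped by a matrix $A$ and moved by at most $\delta$, and the threshold $\eps$ is replaced by $\norm{A}\eps+c\delta$, then the number of nonvanishing polynomials up to any degree cannot increase, ii) the output satisfies perturbation bounds with explicit remainders, and iii) at every threshold between $c\delta$ and a margin determined by the unperturbed points, it returns exactly as many vanishing polynomials in each degree as a minimal H-basis of the unperturbed ideal has. The constants in i) and ii) do not depend on the points, their number, the dimension, or the degree. The threshold in i) is optimal up to the factor $c$.
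\end{abstract}

\section{Introduction}\label{sec:intro}
Consider finitely many points $X$ in $\bR^n$. The polynomial relations among their coordinates form the vanishing ideal
\begin{align}
\cI(X)=\{g\in\bR[x_1,\ldots,x_n]\mid g(\bm x)=0\text{ for all }\bm x\in X\}.
\end{align}
For measured points, one asks instead for a set $G$ of polynomials that vanish up to a threshold $\eps$, together with a set $F$ of polynomials that do not \citep{abbott,heldt,fassino}. Vanishing component analysis (VCA; \citealp{livni}) finds such sets numerically and without a term order. The threshold is meaningful only for normalized polynomials \citep{kera2019}, and \citet{kera2020,kera2021} proposed to normalize by the size of the gradient at the points. Their algorithm is \emph{monomial-agnostic}: it runs in polynomial time, uses no term order, and never expands a polynomial. Their main theorem is \emph{scaling consistency}. The inputs $(X,\eps)$ and $(\alpha X,|\alpha|\eps)$ give the same number of polynomials in each degree, and these polynomials correspond by an explicit rule.

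That theorem concerns exact, uniform scalings. It gives no information when the coordinates are scaled by different factors or when noise is added, and the retrieval of the correct number of generators from noisy points is supported there only by experiments. \citet{kera2022} and \citet{kehrein} obtained scaling consistency for border bases, along with first-order perturbation estimates for a fixed polynomial. Earlier, \citet{fassino} proved that her term-order-based algorithm is invariant under translations and coordinatewise scalings, provided that a separate tolerance for each coordinate is scaled as well. Her treatment of noise, like that of \citet{abbott}, neglects second-order terms. Recently, \citet{chan} proved that the eigenvalue counts of a moment matrix of size $\binom{n+t}{n}$ are stable in the $1$-Wasserstein distance. This covers more general perturbations than the bounded ones studied here. However, their constants depend on the degree $t$, the dimension, and a fixed domain, and their counts neither are scaling consistent nor distinguish generators from their multiples.

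In this study, we extend scaling consistency to affine maps and noise simultaneously. For any $c\in(1,\sqrt2]$, we give a monomial-agnostic algorithm, the \emph{stabilized VCA}, with the following property (Theorem~\ref{thm:main}). If $A$ is any matrix and $\norm{\bm y_i-A\bm x_i-\bm b}\le\delta$ for all $i$, then in every degree $t$,
\begin{align}\label{eq:intro}
\bigl|F_{\le t}(Y,\ \norm A\eps+c\delta)\bigr|\ \le\ \bigl|F_{\le t}(X,\eps)\bigr|.
\end{align}
No smallness, genericity, or spectral gap is assumed, and the threshold on the left cannot be taken below $\norm A\eps+\delta$. For invertible $A$, the numbers of vanishing polynomials are also preserved on explicit intervals of thresholds. For uniform scalings, we recover the conclusions of Kera and Hasegawa. As a consequence, a minimal H-basis of the unperturbed ideal can be provably approximated from noisy points (Theorem~\ref{thm:retrieval}). A change of algorithm is necessary, because the gradient-normalized VCA violates Eq.~\eqref{eq:intro} however much the constants are enlarged (Proposition~\ref{prop:negative}).

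The construction adds to the gradient semi-norm a bound on the Hessian, weighted by the threshold. The sizes of $F$ and $G$ are then determined by the inertia of quadratic forms that change monotonically when the threshold grows faster than the points move. The Hessian bound is designed so that this inertia can be computed exactly in a subspace of polynomial dimension.

Several ingredients have precedents. The eigenvalue problem that compares values with gradients goes back to \citet{taubin1991}, who later used higher derivatives to estimate distances to zero sets \citep{taubin1993}. The form of Eq.~\eqref{eq:intro} is modeled on the stability theorem for persistence diagrams \citep{cseh}. Counting generators of an exact ideal by evaluating differential forms at its points is a standard use of Koszul homology \citep[e.g.,][]{hs}.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} fixes notation and recalls the gradient-normalized VCA. Section~\ref{sec:norm} defines the new normalization and the algorithm, and it establishes their validity and cost. Section~\ref{sec:adv} contains the consistency theorem and its consequences for perturbed points.

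\section{Preliminaries}\label{sec:prelim}
\subsection{Basic definitions and notations}
We write $\cP=\bR[x_1,\ldots,x_n]$, and a subscript $\le t$ restricts a space of polynomials to degree at most $t$. Point sets are lists $X=(\bm x_1,\ldots,\bm x_m)$ in which repetitions are allowed, and $d(X,Y)=\max_i\norm{\bm x_i-\bm y_i}$. Vectors and derivative tensors carry the Euclidean norm, while $\norm A$ is the operator norm of a linear map $A$.

\begin{definition}
The \textbf{evaluation vector} of $h\in\cP$ is $h(X)=(h(\bm x_i))_i\in\bR^m$. For a vector field $\omega\in\cP^n$, we define $\omega(X)\in\bR^{mn}$ in the same way. With $\nabla^kh$ the tensor of all $n^k$ partial derivatives of order $k$, let
\begin{align}
\Gamma_k(h)=\sum_{i=1}^m\norm{\nabla^kh(\bm x_i)}^2 .
\end{align}
Thus $\Gamma_0(h)=\norm{h(X)}^2$ and $\Gamma_1(h)=\norm{\nabla h(X)}^2$. We call $h$ \textbf{gradient-normalized} if $\Gamma_1(h)=1$.
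\end{definition}

\begin{definition}
Let $\cI=\cI(X)$, and let $\cL_t=\cI_{\le t-1}+\sum_jx_j\cI_{\le t-1}$. We set
\begin{align}
H_X(t)=\dim\cP_{\le t}/\cI_{\le t}\quad\text{and}\quad\beta_t(X)=\dim\cI_{\le t}/\cL_t .
\end{align}
A set $G_1\cup\cdots\cup G_T$ is a \textbf{minimal H-basis} of $\cI$ up to degree $T$ if each $G_t$ is a basis of $\cI_{\le t}$ modulo $\cL_t$.
\end{definition}
Such a set expresses every $g\in\cI_{\le T}$ as $\sum_jp_jg_j$ with $\deg(p_jg_j)\le\deg g$, and it is a smallest set that does so; see \citet{ms} for H-bases. For $T=m$, it generates $\cI$. Indeed, if $t>m$, interpolation gives $\cP_{\le t-1}=\cP_{\le t-2}+\cI_{\le t-1}$. Hence $\cP_{\le t}=\cP_{\le t-1}+\cL_t$ and $\cI_{\le t}=\cL_t$.

\paragraph{Quadratic forms}
Inequalities between quadratic forms are meant pointwise. The \emph{index} of a form on a finite-dimensional space $U$ is the largest dimension of a subspace on which it is positive definite. Any two positive semidefinite forms $\Phi,\Psi$ on $U$ have a common orthogonal basis, which is found from a generalized eigenvalue problem. We denote by $\Pos(U;\Phi-\Psi)$ the span of the basis vectors $e$ with $\Phi(e)>\Psi(e)$. The form $\Phi-\Psi$ is positive definite on this span, whose dimension is the index by Sylvester's law of inertia. The span is unique modulo the common kernel of $\Phi$ and $\Psi$.

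The tensor product of two forms is given by the Kronecker product of their Gram matrices. Tensoring with a positive semidefinite form preserves inequalities. Forms are extended to vector fields by summing over the components.

\subsection{The gradient-normalized VCA}
The algorithm of \citet{kera2021} starts with a nonzero constant in $F_0$. At degree $t$, it takes the variables if $t=1$ and the products $pq$ with $p\in F_1$, $q\in F_{t-1}$ otherwise. From each of these, it subtracts the least-squares fit on $X$ by $F_{\le t-1}=F_0\cup\cdots\cup F_{t-1}$. The residuals span the space of \emph{candidates}. The algorithm computes a basis of this space that is orthogonal for $\Gamma_0$ and $\Gamma_1$, discards the elements with $\Gamma_1=0$, and gradient-normalizes the others. Those with $\norm{h(X)}>\eps$ form $F_t$, and the rest form $G_t$. It stops when $F_t$ is empty. The sequence $(|F_t|,|G_t|)_t$ is called the \emph{configuration} of the output.

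\begin{theorem}[\citealp{kera2021}; rephrased]\label{thm:KH}
Let $\alpha\ne0$. The outputs of the gradient-normalized VCA for $(X,\eps)$ and $(\alpha X,|\alpha|\eps)$ have the same configuration. With matching choices of eigenvectors, their nonconstant polynomials $h$ and $\widehat h$ are paired so that $\widehat h(\alpha\bm x)=\alpha h(\bm x)$.
\end{theorem}

\section{Stabilized gradient normalization}\label{sec:norm}
We fix $\eta\in(0,1]$, an integer $K\ge1$, and a degree bound $T$, and we put $c=\sqrt{1+\eta}$. The parameter $K$ is the highest order of the derivatives that will be stored. The reader may take $K=1$ and $T=m$ throughout.

We keep polynomials in unexpanded form. Let $V=\cP_{\le1}$ and $\cT_t=V\oplus V^{\otimes2}\oplus\cdots\oplus V^{\otimes t}$. Elements of $\cT_t$ are called \emph{expressions}. The expression $\ell_1\otimes\cdots\otimes\ell_s$ represents the product $\ell_1\cdots\ell_s$, so both $V^{\otimes t}$ and $\cT_t$ represent all of $\cP_{\le t}$. The values and derivatives of an expression are those of the polynomial it represents.

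\begin{definition}\label{def:B}
Let $\eps\ge0$. On $V$, let $J(\ell)=\norm{\nabla\ell}^2$ and $M_t=\Gamma_0+t^2\eps^2\Gamma_1$. On $V^{\otimes t}$, let $R_t=0$ for $t\le K$ and
\begin{align}\label{eq:R}
R_t=4R_{t-1}\otimes M_t+2^{t-K+1}(K+1)^2\,(\Gamma_K+2\eps^2R_{t-1})\otimes J\qquad(t>K).
\end{align}
Let $R$ be the orthogonal direct sum of the $R_t$. The \textbf{Hessian bound} $B$ and the squared \textbf{stabilized gradient semi-norm} $N$ are
\begin{align}
B=\sum_{k=2}^K\eps^{2k-4}\Gamma_k+\eps^{2K-2}R\quad\text{and}\quad N=\Gamma_1+\eta^{-1}\eps^2B,
\end{align}
where $\eps^0=1$. We further set
\begin{align}
Q=\Gamma_0-\eps^2N\quad\text{and}\quad
S=\begin{cases}(\Gamma_0+\eps^2\Gamma_1)-20\eta^{-2}\eps^4B&(\eps>0),\\ \Gamma_0+\Gamma_1&(\eps=0).\end{cases}
\end{align}
\end{definition}
We write $B_{X,\eps}$, $Q_{X,\eps}$, and so on when the input matters. The condition $Q(h)>0$ says that $h$ is nonvanishing after normalization by $N$. The condition $S(h)>0$ says that its Hessian is small compared with its values and gradients. To recognize multiples of earlier generators, we need one more space.

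\begin{definition}
Let $\cN_1=0$. For $t\ge2$, let $\cN_t\subset(V^{\otimes(t-1)})^n$ be spanned by the fields
\begin{align}\label{eq:fields}
(h\otimes\ell)\nabla\ell'-(h\otimes\ell')\nabla\ell,\qquad h\in V^{\otimes(t-2)},\quad\ell,\ell'\in V,
\end{align}
where $V^{\otimes0}=\bR$. The \textbf{indices} of $(X,\eps)$ are, for $1\le t\le T$, the index $r_t$ of $Q$ on $\cT_t$, the index $s_t$ of $S$ on $\cT_t$, and the index $q_t$ of $Q$ on $\cN_t$. With $r_0=1$, we put
\begin{align}\label{eq:b}
b_t=\max\bigl\{0,\ \min\{s_t-r_t,\ (n+1)r_{t-1}-r_t-q_t\}\bigr\}.
\end{align}
\end{definition}

\begin{algorithm}[The stabilized VCA]\label{alg}
Given $(X,\eps)$, let $F_0=\{1/\sqrt m\}$, and let $W_0\subset V$ be the space of constants. For $t=1,\ldots,T$, perform the following steps. If $b_t=0$, set $G_t=\emptyset$ and skip \textbf{S2} and \textbf{S3}.
\begin{enumerate}
\item[\textbf{S1}] Let $U$ be the $Q$-orthogonal complement of $W_{t-1}$ in $\cT_t$, and set $W_t=W_{t-1}\oplus\Pos(U;Q)$. Choose $F_t$ so that $F_{\le t}$ is a $\Gamma_0$-orthonormal basis of $W_t$.
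\item[\textbf{S2}] In $\cS_t=\Pos(\cT_t;S)$, compute a basis that is orthogonal for $\Gamma_0$ and $\Gamma_1$. Let $\cZ_t$ be spanned by the $s_t-r_t$ basis vectors with the smallest ratios $\Gamma_0/\Gamma_1\in[0,\infty]$.
\item[\textbf{S3}] Let $\cN_t^+=\Pos(\cN_t;Q)$, and let $\Pi_t$ be the orthogonal projection of $\bR^{mn}$ onto $\cN_t^+(X)^\perp$. Diagonalize the form $g\mapsto\norm{\Pi_t\nabla g(X)}^2$ in a $\Gamma_1$-orthonormal basis of $\cZ_t$. Let $G_t$ consist of the $b_t$ basis vectors with the largest values.
\end{enumerate}
Return the polynomials represented by $F=\bigcup_tF_t$ and $G=\bigcup_tG_t$.
\end{algorithm}

\begin{remark}\label{rem:deg1}
The polynomials of $F_t$ and $G_t$ have degree at most $t$. Since $B=0$ on $V$, the first iteration agrees with that of the gradient-normalized VCA, apart from the scale of $F_1$. The spaces $\cT_t$ have exponential dimension, but Section~\ref{sec:comp} shows that only a small part of them has to be constructed.
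\end{remark}

\subsection{Validity}
We first check that the algorithm is well defined and computes a basis of the vanishing ideal when $\eps=0$. Two lemmas are needed. The first compares the two normalizations on $\cS_t$.

\begin{lemma}\label{lem:tame}
Let $h\in\cS_t$.
\begin{enumerate}
\item If $Q(h)\le0$, then $\Gamma_0(h)\le c^2\eps^2\Gamma_1(h)$.
\item If $\Gamma_0(h)\le c^2\eps^2\Gamma_1(h)$, then $\eps^2B(h)\le\eta^2\Gamma_1(h)/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $\eps=0$. For $\eps>0$, we have $\eps^4B\le\frac{\eta^2}{20}(\Gamma_0+\eps^2\Gamma_1)$ on $\cS_t$. Thus $Q(h)\le0$ gives $\Gamma_0\le\eps^2\Gamma_1+\frac\eta{20}(\Gamma_0+\eps^2\Gamma_1)$ at $h$, and (1) follows from $\frac{20+\eta}{20-\eta}\le1+\eta$. Under the hypothesis of (2), $\Gamma_0+\eps^2\Gamma_1\le3\eps^2\Gamma_1$ at $h$, so $\eps^2B\le\frac3{20}\eta^2\Gamma_1$.
\end{proof}

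The second lemma is an affine version of the Koszul description of generators. The polynomial fields that appear in it are those of \citet{nedelec}.

\begin{lemma}\label{lem:koszul}
A polynomial $g\in\cI(X)_{\le t}$ lies in $\cL_t$ if and only if $\nabla g(X)\in\cN_t(X)$. Moreover,
\begin{align}\label{eq:beta}
\beta_t(X)=(n+1)H_X(t-1)-H_X(t)-\dim\cN_t(X).
\end{align}
\end{lemma}
\begin{proof}
Write $\cI=\cI(X)$ and $x\cdot\omega=\sum_jx_j\omega_j$. The fields represented by $\cN_t$ are exactly the $\nu\in\cP_{\le t-1}^n$ with $x\cdot\nu\in\cP_{\le t-1}$. One inclusion holds because $x\cdot(\ell\nabla\ell'-\ell'\nabla\ell)$ has degree at most one. For the other, the part of $\nu$ of degree $t-1$ is a syzygy of $x_1,\ldots,x_n$. It is therefore a combination of the fields $x_j\nabla x_k-x_k\nabla x_j$ with coefficients of degree $t-2$. The lower parts are obtained by taking $\ell=1$. In this proof, we identify $\cN_t$ with this space of polynomial fields.

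Consider the map
\begin{align}
\psi:\cP_{\le t}\to\cP_{\le t-1}^n(X)/\cN_t(X),\qquad h\mapsto\nabla h(X).
\end{align}
Euler's identity gives $x\cdot\nabla h-th\in\cP_{\le t-1}$. Hence $\nabla(x\cdot\omega)-t\omega\in\cN_t$ for every $\omega\in\cP_{\le t-1}^n$, that is, $\psi(x\cdot\omega)$ is the class of $t\,\omega(X)$. It follows that $\psi$ is onto and that its kernel contains $x\cdot\omega$ whenever $\omega(X)=0$. The kernel also contains $\cP_{\le t-1}$. Conversely, let $\nabla h(X)=\nu(X)$ with $\nu\in\cN_t$. Then $x\cdot(\nabla h-\nu)$ lies in $\cL_t$ and differs from $th$ by an element of $\cP_{\le t-1}$. Therefore, $\ker\psi=\cP_{\le t-1}+\cL_t$.

Intersecting this kernel with $\cI_{\le t}$ gives $\cL_t$, which is the first claim. Since $\cP_{\le t-1}\cap\cL_t=\cI_{\le t-1}$, the kernel has codimension $H_X(t)+\beta_t(X)-H_X(t-1)$. The target of $\psi$ has dimension $nH_X(t-1)-\dim\cN_t(X)$. Equating the two gives Eq.~\eqref{eq:beta}.
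\end{proof}

\begin{theorem}\label{thm:valid}
The stabilized VCA is well defined, and its output has the following properties.
\begin{enumerate}
\item $|F_{\le t}|=r_t$ and $|G_t|=b_t$.
\item Every nonzero $f\in\mathrm{span}(F)$ satisfies $\norm{f(X)}>\eps\norm{\nabla f(X)}$. Every $g\in G$ is gradient-normalized and satisfies $\norm{g(X)}\le c\eps$.
\item If $\eps=0$, then $F_{\le t}$ is a basis of $\cP_{\le t}/\cI(X)_{\le t}$, and $G$ is a minimal H-basis of $\cI(X)$ up to degree $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
By induction, $Q$ is positive definite on $W_{t-1}$, so $\cT_t=W_{t-1}\oplus U$. The index is additive over this orthogonal sum. Thus $Q$ is positive definite on $W_t$, and $\dim W_t=r_t$. As $N\ge\Gamma_1$, the statements about $F$ in (1) and (2) follow.

In \textbf{S2}, consider the span of the basis vectors with $\Gamma_0>c^2\eps^2\Gamma_1$. By Lemma~\ref{lem:tame}(1), $Q$ is positive definite on it, so there are at most $r_t$ such vectors. Hence
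\begin{align}\label{eq:Z}
\Gamma_0\le c^2\eps^2\Gamma_1\quad\text{on }\cZ_t .
\end{align}
The forms $\Gamma_0$ and $\Gamma_1$ do not both vanish at a nonzero element of $\cS_t$. Therefore $\Gamma_1$ is positive definite on $\cZ_t$, and \textbf{S3} can be performed. This completes (1) and (2).

Let $\eps=0$ and $\cI=\cI(X)$. The indices are now ranks of evaluation maps:
\begin{align}\label{eq:ranks}
r_t=H_X(t),\qquad q_t=\dim\cN_t(X),\qquad s_t-r_t=\dim\{\nabla g(X)\mid g\in\cI_{\le t}\}.
\end{align}
The first equality gives the claim on $F$. By Lemma~\ref{lem:koszul}, we have $\beta_t(X)\le s_t-r_t$ and $b_t=\beta_t(X)$. The elements of $\cZ_t$ vanish on $X$ by Eq.~\eqref{eq:Z}. Comparing dimensions, their gradients fill the last space in Eq.~\eqref{eq:ranks}, and $\cN_t^+(X)=\cN_t(X)$. By Lemma~\ref{lem:koszul}, the form in \textbf{S3} has rank $\beta_t(X)$, and $G_t$ is linearly independent modulo $\cL_t$.
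\end{proof}

\subsection{Computation}\label{sec:comp}
We work in exact real arithmetic and, as usual, charge $O(p^3)$ operations for a symmetric eigenvalue problem of order $p$.

\begin{proposition}\label{prop:cost}
Let $D=m\binom{n+K}{K}$. The stabilized VCA can be carried out with $O\bigl(T(T+n^2)^3D^3\bigr)$ operations, without a term order and without expanding any polynomial. For $T\le m$ and fixed $K$, this is polynomial in $m$ and $n$.
\end{proposition}
\begin{proof}
The \emph{jet} of an expression is the vector in $\bR^D$ of its derivatives of order at most $K$ at $X$. We construct $R_t$-orthogonal decompositions $V^{\otimes t}=\cA_t\oplus\cK_t$ such that $\dim\cA_t\le D$ and all elements of $\cK_t$ have zero jet.

Start with $\cA_0=\bR$, $\cA_1=\cC_1=V$, and $\cK_0=\cK_1=0$. For $t\ge2$, let $\cC_t=\cA_{t-1}\otimes V$. The elements of $\cK_{t-1}\otimes V$ have zero jet by the product rule. They are $R_t$-orthogonal to $\cC_t$ by Eq.~\eqref{eq:R}, because $\cK_{t-1}$ is orthogonal to $\cA_{t-1}$ for both $R_{t-1}$ and $\Gamma_K$. Let $\cK_t'$ be the subspace of $\cC_t$ with zero jet. Since $R_t$ is positive semidefinite, $\cK_t'$ has an $R_t$-orthogonal complementary subspace $\cA_t$ in $\cC_t$. Set $\cK_t=\cK_t'\oplus(\cK_{t-1}\otimes V)$. The jet map is injective on $\cA_t$, so $\dim\cA_t\le D$.

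The spaces $\cA_1\oplus\cdots\oplus\cA_t$ and $\cK_1\oplus\cdots\oplus\cK_t$ are orthogonal for $\Gamma_0$, $\Gamma_1$, and $B$. On the second space, $\Gamma_0=\Gamma_1=0$. Thus each eigenvalue problem in \textbf{S1} and \textbf{S2} splits, and no vector of the second space is selected. By induction on $t$, these steps can be performed inside the first space. Similarly, $\cN_t$ splits orthogonally according to whether $h\in\cA_{t-2}$ or $h\in\cK_{t-2}$ in Eq.~\eqref{eq:fields}. Only the first part matters, and it lies in $\cC_{t-1}^n$.

For a basis of $\cA_t$, we store its coordinates in $\cC_t$, its jets, and its Gram matrix for $R_t$. The jets on $\cC_{t+1}$ follow from the product rule, as in \citet{kera2021}, and the Gram matrix follows from Eq.~\eqref{eq:R}. Each iteration therefore uses a bounded number of products and factorizations of matrices of order $O((T+n^2)D)$. The stored coordinates also allow the output to be evaluated at new points.
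\end{proof}

\section{Advantages of stabilized gradient normalization}\label{sec:adv}
We establish three properties: i) consistency under affine maps and noise, ii) fidelity to unperturbed points with explicit remainders, and iii) retrieval of a minimal H-basis.

\subsection{Affine and noise consistency}
Call two thresholds equivalent for $X$ if they give the same indices. We call the equivalence classes the \emph{plateaus} of $X$. By Theorem~\ref{thm:valid}, the configuration is constant on each plateau. The following is our main theorem. Its proof is given after three lemmas.

\begin{theorem}\label{thm:main}
The plateaus of $X$ are finitely many intervals, and the first is $[0,\kappa(X))$ with $0<\kappa(X)\le\infty$. Let $\phi(\bm x)=A\bm x+\bm b$ be any affine map from $\bR^n$ to $\bR^{n'}$, and let $d(Y,\phi(X))\le\delta$. Let the stabilized VCA return $(F,G)$ for $(X,\eps)$ and $(\widehat F,\widehat G)$ for $(Y,\widehat\eps\,)$.
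\begin{enumerate}
\item If $\widehat\eps\ge\norm A\eps+c\delta$, then $|\widehat F_{\le t}|\le|F_{\le t}|$ for all $t\le T$.
\item Let $A$ be invertible, with largest and smallest singular values $a$ and $\sigma$. If $\eps_1$, $\eps$, and $\eps_2$ belong to one plateau of $X$ and
\begin{align}
\frac{a^2}{\sigma}\,\eps_1+c\delta\ \le\ \widehat\eps\ \le\ \frac{\sigma^2}{a}\,\eps_2-c\delta,
\end{align}
then $(X,\eps)$ and $(Y,\widehat\eps\,)$ have the same indices. In particular, $|\widehat F_t|=|F_t|$ and $|\widehat G_t|=|G_t|$ for all $t\le T$.
\item Let $A=\alpha O$ with $\alpha\ne0$ and $O$ orthogonal, let $\delta=0$, and let $\widehat\eps=|\alpha|\eps$. With matching choices of bases, the polynomials of the two outputs are paired so that $\widehat f\circ\phi=f$ and $\widehat g\circ\phi=\alpha g$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\phi(\bm x)=\alpha\bm x$, $\delta=0$, and $\eps_1=\eps=\eps_2$. Then (2) and (3) are the two conclusions of Theorem~\ref{thm:KH}. The rule for $f$ also becomes $\widehat f\circ\phi=\alpha f$, up to the choice of sign, when $f$ and $\widehat f$ are gradient-normalized.
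\end{remark}

\begin{remark}
Claim (1) is optimal up to the factor $c$ for every algorithm that agrees with the gradient-normalized VCA in degree one. For $X=(-1,1)$ in $\bR$ and $\eps=1$, we have $|F_{\le1}|=1$. For $A=a\ge0$ and $Y=(-a-\delta,\,a+\delta)$, we have $|\widehat F_{\le1}|=2$ whenever $\widehat\eps<a\eps+\delta$.
\end{remark}

The proof moves the points and the threshold together. A \emph{path of speed $v$} is a family $X_\eps$, with $\eps$ in an interval of positive numbers, in which every point moves with a constant velocity of norm at most $v$. For a form $\Phi$, we write $\cD\Phi=\eps\frac{d}{d\eps}\Phi_{X_\eps,\eps}$, where the expression at which $\Phi$ is evaluated is held fixed. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:CS}
|\cD\Gamma_k|\le2v\eps\sqrt{\Gamma_k\Gamma_{k+1}} .
\end{align}
We write $\phi^*h$ for the expression obtained by composing every factor of $h$ with $\phi$.

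\begin{lemma}\label{lem:B}
The Hessian bound is continuous and nondecreasing in $\eps$, and the following hold.
\begin{enumerate}
\item $\Gamma_2\le B$.
\item On a path of speed $1$, we have $\cD B\ge-B$. Equivalently, $\eps B$ is nondecreasing along the path.
\item With $a=\norm A$, we have $B_{X,\eps}(\phi^*h)\le a^4B_{\phi(X),a\eps}(h)$. Equality holds if $A$ is a multiple of an orthogonal matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
The form $B$ is a polynomial in $\eps^2$ with positive semidefinite coefficients, which gives the first assertion.

(1) We show by induction that $\Gamma_{K+1}\le2^{K-t}R_t$ on $V^{\otimes t}$. Both sides are zero for $t\le K$. For $t>K$, write $h=h_0\otimes1+\sum_{j=1}^nh_j\otimes x_j$ and $h^{[i]}=h_0+\sum_j(\bm x_i)_jh_j$. For any form $\Phi$ on $V^{\otimes(t-1)}$,
\begin{align}
(\Phi\otimes\Gamma_0)(h)=\sum_{i=1}^m\Phi(h^{[i]})\quad\text{and}\quad(\Phi\otimes J)(h)=\sum_{j=1}^n\Phi(h_j).
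\end{align}
By the product rule, $\nabla^{K+1}h(\bm x_i)$ is the sum of $\nabla^{K+1}h^{[i]}(\bm x_i)$ and $K+1$ further tensors. Each of the latter has squared norm $\sum_{j=1}^n\norm{\nabla^Kh_j(\bm x_i)}^2$. Hence
\begin{align*}
\Gamma_{K+1}(h)&\le2\sum_i\Gamma_{K+1}(h^{[i]})+2(K+1)^2(\Gamma_K\otimes J)(h)\\
&\le2^{K-t+2}(R_{t-1}\otimes\Gamma_0)(h)+2(K+1)^2(\Gamma_K\otimes J)(h)\le2^{K-t}R_t(h).
\end{align*}
Since $\sum_{t>K}2^{K-t}=1$, the triangle and Cauchy--Schwarz inequalities give $\Gamma_{K+1}\le R$ on all expressions. This is (1) for $K=1$. For $K\ge2$, $\Gamma_2$ is a summand of $B$.

(2) Let $\gamma_t=\frac12\sum_{j=1}^tj^{-2}$, so that $\frac12\le\gamma_t<1$. We show by induction that $\cD R_t\ge-\gamma_tR_t$, which is trivial for $t\le K$. Let $t>K$. On $V$, the form $\Gamma_1$ does not depend on the points, so Eq.~\eqref{eq:CS} yields
\begin{align}
\cD M_t\ge-2\eps\sqrt{\Gamma_0\Gamma_1}+2t^2\eps^2\Gamma_1\ge-\frac{\Gamma_0}{2t^2}\ge-\frac{M_t}{2t^2}.
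\end{align}
On $V^{\otimes(t-1)}$, we have $\Gamma_{K+1}\le R_{t-1}$ and $\cD R_{t-1}\ge-R_{t-1}$. Therefore,
\begin{align}
\cD(\Gamma_K+2\eps^2R_{t-1})\ge-2\eps\sqrt{\Gamma_KR_{t-1}}+2\eps^2R_{t-1}\ge-\tfrac12\Gamma_K .
\end{align}
Now apply the product rule to Eq.~\eqref{eq:R}, noting that $\cD J=0$. The first summand $\Phi$ satisfies $\cD\Phi\ge-(\gamma_{t-1}+\frac1{2t^2})\Phi=-\gamma_t\Phi$. The second summand $\Psi$ satisfies $\cD\Psi\ge-\frac12\Psi$. This completes the induction and shows $\cD R\ge-R$, which is (2) for $K=1$.

For $K\ge2$, put $u_k=\eps^{k-2}\sqrt{\Gamma_k}$ for $2\le k\le K$ and $u_{K+1}=\eps^{K-1}\sqrt R$. Using Eq.~\eqref{eq:CS} and $\Gamma_{K+1}\le R$, we obtain
\begin{align}
\cD B+B\ge\sum_{k=2}^K\bigl((2k-3)u_k^2-2u_ku_{k+1}\bigr)+(2K-2)u_{K+1}^2 .
\end{align}
The right-hand side is nonnegative because $2u_ku_{k+1}\le u_k^2+u_{k+1}^2$.

(3) Compare each form for $(X,\eps)$, evaluated at $\phi^*h$, with the same form for $(\phi(X),a\eps)$, evaluated at $h$. By the chain rule, the former is at most $a^{2k}$ times the latter for $\Gamma_k$. The corresponding factors are $a^2$ for $J$ and $1$ for $M_t$. By induction on Eq.~\eqref{eq:R}, the factor for $R_t$ is $a^{2K+2}$, and hence that for $B$ is $a^4$. All these comparisons are equalities if $A$ is a multiple of an orthogonal matrix.
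\end{proof}

\begin{lemma}\label{lem:noise}
Let $\iota$ be any of the indices $r_t$, $s_t$, $q_t$. If $\eps'\ge\eps+c\,d(X,Y)$, then $\iota(Y,\eps')\le\iota(X,\eps)$. Moreover, $\iota(X,\cdot)$ is right-continuous.
\end{lemma}
\begin{proof}
First let $\eps>0$. We may assume $\eps'>\eps$. Join $(X,\eps)$ to $(Y,\eps')$ by a path of speed $v=1/c$. Fix an expression and put $a_0=\sqrt{\Gamma_0}$, $a_1=\eps\sqrt{\Gamma_1}$, and $a_2=\eps^2\sqrt B$ along the path. Eq.~\eqref{eq:CS} and Lemma~\ref{lem:B} give
\begin{align}
\cD(a_0^2)\le2va_0a_1,\qquad|\cD(a_1^2)-2a_1^2|\le2va_1a_2,\qquad\cD(a_2^2)\ge3a_2^2 .
\end{align}
We have $Q=a_0^2-a_1^2-\eta^{-1}a_2^2$ and $v^2(1+\eta)=1$. Thus,
\begin{align*}
\cD Q-Q&\le-a_0^2+2va_0a_1-a_1^2+2va_1a_2-2\eta^{-1}a_2^2\\
&=-(a_0-va_1)^2-\eta^{-1}(\eta va_1-a_2)^2-\eta^{-1}a_2^2\le0 .
\end{align*}
Likewise, $S=a_0^2+a_1^2-20\eta^{-2}a_2^2$ with $v,\eta\le1$, so
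\begin{align*}
\cD S-\tfrac52S&\le-\tfrac52a_0^2+2a_0a_1-\tfrac12a_1^2+2a_1a_2-10a_2^2\\
&=-\tfrac52\bigl(a_0-\tfrac25a_1\bigr)^2-\tfrac1{10}(a_1-10a_2)^2\le0 .
\end{align*}
Hence $\eps^{-1}Q$ and $\eps^{-5/2}S$ are nonincreasing along the path. Summing over components gives the same statement for $Q$ on vector fields. A subspace that is positive at the end of the path is therefore positive at its beginning. This proves the inequality for $\eps>0$.

Next, for every $\eps'\ge0$ we have $\iota(Y,\eps')\le\iota(Y,\eps'+\rho)$ for all small $\rho>0$. This follows from the continuity of the forms, except for $S$ at $\eps'=0$. In that case, it follows from
\begin{align}
S_{Y,\rho}\ge\rho^2\bigl(\Gamma_0+\Gamma_1-20\eta^{-2}\rho^2B_{Y,1}\bigr)\qquad(0<\rho\le1).
\end{align}
Also, $\iota(X,\rho)\le\iota(X,0)$, because $Q>0$ implies $\Gamma_0>0$, and $S>0$ implies $\Gamma_0+\Gamma_1>0$. For $\eps=0$, we conclude that
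\begin{align}
\iota(Y,\eps')\le\iota(Y,\eps'+\rho)\le\iota(X,\rho)\le\iota(X,0).
\end{align}
Finally, taking $Y=X$ shows that $\iota(X,\cdot)$ is nonincreasing. Together with $\iota(X,\eps')\le\iota(X,\eps'+\rho)$ for small $\rho$, this gives right-continuity.
\end{proof}

\begin{lemma}\label{lem:affine}
For any affine map $\phi$, we have $r_t(\phi(X),\norm A\eps)\le r_t(X,\eps)$. If $A$ is invertible and $\Lambda=a^2/\sigma$, then $\iota(\phi(X),\Lambda\eps)\le\iota(X,\eps)$ for every index $\iota$.
\end{lemma}
\begin{proof}
Let $X'=\phi(X)$ and $a=\norm A$. By Lemma~\ref{lem:B}(3), $N_{X,\eps}(\phi^*h)\le a^2N_{X',a\eps}(h)$. Hence $Q_{X,\eps}(\phi^*h)\ge Q_{X',a\eps}(h)$. Thus $\phi^*$ maps every positive subspace injectively to a positive subspace, which proves the first claim. Since $\Lambda\ge a$, it also proves the second claim for $r_t$.

Let $A$ be invertible. The map $\nu\mapsto A^\top\phi^*\nu$ preserves $\cN_t$, because $\nabla(\phi^*\ell)=A^\top\nabla\ell$. As $N$ is nondecreasing in the threshold and $a^4=\sigma^2\Lambda^2$,
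\begin{align}
Q_{X,\eps}(A^\top\phi^*\nu)\ge\sigma^2\norm{\nu(X')}^2-a^4\eps^2N_{X',a\eps}(\nu)\ge\sigma^2Q_{X',\Lambda\eps}(\nu).
\end{align}
This proves the claim for $q_t$. For $\eps>0$, using also $\sigma\le\Lambda$, we have
\begin{align}
S_{X,\eps}(\phi^*h)\ge\norm{h(X')}^2+\sigma^2\eps^2\norm{\nabla h(X')}^2-20\eta^{-2}a^4\eps^4B_{X',a\eps}(h)\ge\frac{\sigma^2}{\Lambda^2}S_{X',\Lambda\eps}(h).
\end{align}
For $\eps=0$, the isomorphism $\phi^*$ identifies the kernels of the two forms $\Gamma_0+\Gamma_1$. This proves the claim for $s_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise}, each of the $3T$ indices is a nonincreasing, right-continuous function of the threshold with nonnegative integer values. This gives the statement on plateaus.

(1) Lemmas~\ref{lem:noise} and~\ref{lem:affine} give $r_t(Y,\widehat\eps\,)\le r_t(\phi(X),\norm A\eps)\le r_t(X,\eps)$. Now use Theorem~\ref{thm:valid}(1).

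(2) The constant $\Lambda$ of Lemma~\ref{lem:affine} for $\phi^{-1}$ is $a/\sigma^2$. Applying that lemma to $\phi^{-1}$ and $\phi$, and Lemma~\ref{lem:noise} twice in between, we obtain
\begin{align}
\iota(X,\eps_2)\le\iota\bigl(\phi(X),\tfrac{\sigma^2}{a}\eps_2\bigr)\le\iota(Y,\widehat\eps\,)\le\iota\bigl(\phi(X),\tfrac{a^2}{\sigma}\eps_1\bigr)\le\iota(X,\eps_1)
\end{align}
for every index $\iota$. Both ends equal $\iota(X,\eps)$. The indices determine the configuration by Theorem~\ref{thm:valid}(1).

(3) By Lemma~\ref{lem:B}(3), the isomorphism $\phi^*$ carries $\Gamma_0$, $\eps^2\Gamma_1$, and $\eps^4B$ of one input to those of the other, and it multiplies $\Gamma_1$ by $\alpha^2$. It therefore matches the possible choices in \textbf{S1} and \textbf{S2}. This includes $\eps=0$, where $\cS_t$ is an arbitrary complement of the common kernel of $\Gamma_0$ and $\Gamma_1$. In the same way, $\nu\mapsto O^\top\phi^*\nu$ matches the choices of $\cN_t^+$. For $g=\alpha^{-1}\phi^*\widehat g$, we have $\nabla g(\bm x_i)=O^\top\nabla\widehat g(\bm y_i)$. Thus both forms in \textbf{S3} take the same values at $g$ and $\widehat g$, and the choices of $G_t$ match as well.
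\end{proof}

To close this subsection, we show that the gradient-normalized VCA satisfies no analogue of claim (1) or (2).

\begin{proposition}\label{prop:negative}
The following hold for the gradient-normalized VCA.
\begin{enumerate}
\item For every $C\ge1$, there are four-point sets $X,Y\subset\bR^2$ and $\eps>0$ such that $|F_{\le3}|=3$ for $(X,\eps)$, whereas $|\widehat F_{\le3}|=4$ for $(Y,\widehat\eps\,)$ whenever $\widehat\eps\le C(\eps+d(X,Y))$. Moreover, $Y$ is an orthogonal projection of $X$.
\item Let $X=\{\pm1\}^3$. For all small $\eps$, we have $(|G_1|,|G_2|,|G_3|)=(0,3,6)$. There are matrices $A$ arbitrarily close to the identity such that no threshold gives these numbers for $AX$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) For $0<\zeta<1$, let $X=\{(\pm1,\zeta),(\pm\frac14,-\zeta)\}$ and $\eps=\zeta/2$. The coordinates $x,y$ are centered and orthogonal on $X$, and both have $\Gamma_0/\Gamma_1>\eps^2$. Thus $F_1$ spans the linear forms. Every function on $X$ that is even in $x$ is a combination of $1$ and $y$, so the residuals of $x^2$ and $y^2$ vanish on $X$. The residual $h$ of $xy$ has the form $xy-\mu x$, and
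\begin{align}
\Gamma_0(h)\le\Gamma_0(xy-\zeta x)=\zeta^2/2,\qquad\Gamma_1(h)\ge\Gamma_0(x)>2 .
\end{align}
Since $h$ is odd in $x$, it is $\Gamma_1$-orthogonal to the other two residuals. Hence $\Gamma_0\le\eps^2\Gamma_1$ on all candidates, and the algorithm stops with $|F|=3$.

The projection $Y=\{(\pm1,0),(\pm\frac14,0)\}$ does not depend on $\zeta$. For all thresholds below an absolute constant, its set $\widehat F$ consists of the orthogonal polynomials in $x$ of degrees $0,1,2,3$. As $\eps+d(X,Y)=3\zeta/2$, it suffices to take $\zeta$ small.

(2) For $0\le\zeta<1$, let $\Sigma$ be the $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $\zeta$, and let $A=\Sigma^{-1/2}$. Pull the polynomials on $AX$ back to $X$. The gradient form then becomes $\sum_i\nabla h(\bm x_i)^\top\Sigma\nabla h(\bm x_i)$.

Consider a run with $|G_1|=0$ and $|G_2|=3$. The quadratic candidates are $x^\top Px-\mathrm{tr}\,P$ with $P$ symmetric, and their gradient inner product is $32\,\mathrm{tr}(P\Sigma P')$. They vanish on $X$ exactly when $P$ is diagonal. Hence all small thresholds give such a run, and in any such run $F_2$ spans the candidates for which $P\Sigma$ has zero diagonal. Their leading forms are spanned by
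\begin{align}
p_{jk}=2x_jx_k-\zeta(x_j^2+x_k^2),\qquad1\le j<k\le3 .
\end{align}

No nonzero cubic candidate $h$ has zero gradient on $X$. Indeed, each $\partial_jh$ would be a combination of the polynomials $x_k^2-1$. The symmetry of second derivatives then forces $h=\mu_0+\sum_j\mu_j(x_j^3-3x_j)$, which equals $\mu_0-2\sum_j\mu_jx_j$ on $X$. Candidates are $\Gamma_0$-orthogonal to $\cP_{\le1}$, so $h=0$. Therefore $|F_3|+|G_3|$ is the dimension of the cubic candidate space. Also, $|F_3|\le8-|F_{\le2}|=1$.

For $\zeta=0$, the products span the seven monomials $x_j^2x_k$ $(j\ne k)$ and $x_1x_2x_3$. For small $\eps$, this gives $|F_3|=1$ and $|G_3|=6$. For $\zeta>0$, define $\lambda>1$ by $\lambda+\lambda^{-1}=2/\zeta$. Then $p_{jk}=0$ means $x_j=\lambda^{\pm1}x_k$. At a common complex zero of the three forms, each coordinate equals itself times an odd power of $\lambda$, so the origin is the only common zero. The $p_{jk}$ thus form a regular sequence and have no linear syzygy. The nine products $x_lp_{jk}$ are linearly independent, and $|G_3|\ge8$.
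\end{proof}

\subsection{Fidelity to unperturbed points}
For a gradient-normalized $g$ and $d(X,X^*)\le\delta$, \citet{kera2021} showed that $\norm{g(X)-g(X^*)}\le\delta+o(\delta)$, where the remainder depends on $g$ and $X$. The Hessian bound makes the remainder explicit and uniform.

\begin{lemma}\label{lem:taylor}
Let $\eps>0$ and $d(X,X^*)\le\delta\le\eps$. With all forms taken at $(X,\eps)$, every expression $h$ satisfies
\begin{align}
\norm{h(X^*)-h(X)}&\le\delta\sqrt{\Gamma_1(h)}+\tfrac23\delta^2\sqrt{B(h)}\le c\delta\sqrt{N(h)},\label{eq:t0}\\
\norm{\nabla h(X^*)-\nabla h(X)}&\le2\delta\sqrt{B(h)}.\label{eq:t1}
\end{align}
\end{lemma}
\begin{proof}
We may assume $\delta>0$. Let $X(s)=X+\frac s\delta(X^*-X)$ for $0\le s<\delta$. By Lemma~\ref{lem:B}(1) and (2), the value of $\Gamma_2(h)$ for the points $X(s)$ is at most
\begin{align}
B_{X(s),\eps-s}(h)\le\frac{\eps}{\eps-s}B_{X,\eps}(h)\le\frac{\delta}{\delta-s}B_{X,\eps}(h).
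\end{align}
Apply Taylor's formula with integral remainder and Minkowski's inequality. The integrals
\begin{align}
\int_0^\delta(\delta-s)\sqrt{\frac{\delta}{\delta-s}}\,ds=\frac23\delta^2\quad\text{and}\quad\int_0^\delta\sqrt{\frac{\delta}{\delta-s}}\,ds=2\delta
\end{align}
give the first inequality of Eq.~\eqref{eq:t0} and Eq.~\eqref{eq:t1}. The remaining inequality follows from $\sqrt{\Gamma_1}+\eps\sqrt B\le\sqrt{1+\eta}\,\sqrt N$.
\end{proof}

\begin{proposition}\label{prop:fidelity}
Run the stabilized VCA on $(X,\eps)$ with $\eps>0$. Let $d(X,X^*)\le\delta$ and $\tau:=c\delta/\eps\le1$.
\begin{enumerate}
\item Every nonzero $f\in W_t$ satisfies $\norm{f(X^*)-f(X)}\le\tau\norm{f(X)}$ and $f(X^*)\ne0$. The same holds for the fields in $\cN_t^+$. In particular, $F$ is linearly independent modulo $\cI(X^*)$.
\item Every $g\in G_t$, and more generally every gradient-normalized $g\in\cS_t$ with $\norm{g(X)}\le c\eps$, satisfies
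\begin{align}
\norm{g(X^*)-g(X)}\le\delta+\frac{\eta\delta^2}{3\eps}\le c\delta\quad\text{and}\quad\norm{\nabla g(X^*)-\nabla g(X)}\le\tau .
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), combine Eq.~\eqref{eq:t0} with the strict inequality $\eps\sqrt{N(f)}<\norm{f(X)}$. For fields, first sum the squares of Eq.~\eqref{eq:t0} over the components. For (2), Lemma~\ref{lem:tame}(2) gives $\sqrt{B(g)}\le\eta/(2\eps)$. Insert this into Lemma~\ref{lem:taylor} and use $1+\eta/3\le c$.
\end{proof}

Claim (1) is the stability property that \citet{abbott} and \citet{fassino} test to first order for sets of terms. Here it holds for every perturbation of size at most $\eps/c$.

\subsection{Retrieval of a minimal H-basis}
We now compare the output for noisy points with the exact ideal $\cI^*=\cI(X^*)$. Let $\Pi_t^*$ be the orthogonal projection of $\bR^{mn}$ onto $\cN_t(X^*)^\perp$, and let $\mathcal E_t=\{\nabla g(X^*)\mid g\in\cI^*_{\le t}\}$. By Lemma~\ref{lem:koszul}, the restriction of $\Pi_t^*$ to $\mathcal E_t$ has rank $\beta_t(X^*)$. Let $\theta\in(0,1]$ be the smallest nonzero singular value of these restrictions for $t\le T$, with $\theta=1$ if there is none. It measures how well the generators of $\cI^*$ are separated from the multiples of earlier generators.

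\begin{theorem}\label{thm:retrieval}
Let $d(X,X^*)\le\delta$, and let $\eps>0$ satisfy $c\delta\le\eps<\kappa(X^*)-c\delta$. The output of the stabilized VCA for $(X,\eps)$ has the following properties for all $t\le T$.
\begin{enumerate}
\item $F_{\le t}$ is a basis of $\cP_{\le t}/\cI^*_{\le t}$, and $|G_t|=\beta_t(X^*)$. Every $g\in G_t$ satisfies $\norm{g(X)}\le c\delta$ and $\norm{g(X^*)}\le2c\delta$.
\item For $g\in G_t$, let $g^*$ be the unique element of $\cI^*$ with $g-g^*\in\mathrm{span}(F_{\le t})$. If $\tau=c\delta/\eps\le\theta/15$, then $\norm{\nabla(g-g^*)(X)}\le3\tau$, and the polynomials $g^*$ form a minimal H-basis of $\cI^*$ up to degree $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Apply Theorem~\ref{thm:main}(2) to $X^*$ with the identity map, $\eps_1=0$, and $\eps_2=\eps+c\delta$. It shows that $(X,\eps)$ has the same indices as $(X^*,0)$. Thus Eq.~\eqref{eq:ranks} gives $r_t=H_{X^*}(t)$, $q_t=\dim\cN_t(X^*)$, and $s_t-r_t=\dim\mathcal E_t$, and we have $b_t=\beta_t(X^*)$. The claim on $F$ follows from Proposition~\ref{prop:fidelity}(1). In the rest of the proof, we may assume $b_t>0$.

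The elements $z\in\cS_t$ with $z(X^*)=0$ form a subspace of codimension at most $r_t$. For such $z$, Eq.~\eqref{eq:t0} gives $Q(z)\le0$. Lemma~\ref{lem:tame}(1) and Proposition~\ref{prop:fidelity}(2) then give $\Gamma_0(z)\le c^2\delta^2\Gamma_1(z)$. Hence at most $r_t$ basis vectors in \textbf{S2} have ratio greater than $c^2\delta^2$. Every gradient-normalized $g\in\cZ_t$ therefore satisfies $\norm{g(X)}\le c\delta$. By Proposition~\ref{prop:fidelity}(2), it also satisfies $\norm{g(X^*)}\le2c\delta$.

(2) The definition of $g^*$ extends linearly to $\cZ_t$. Let $g\in\cZ_t$ be gradient-normalized, and write $g^*=g-f$ with $f\in W_t$. By Eq.~\eqref{eq:t0} and $Q(f)\ge0$,
\begin{align}
2c\delta\ge\norm{g(X^*)}=\norm{f(X^*)}\ge(\eps-c\delta)\sqrt{N(f)} .
\end{align}
Thus $\norm{\nabla f(X)}\le\sqrt{N(f)}\le2\tau/(1-\tau)\le3\tau$. Since $\tau\le1/15$, Eq.~\eqref{eq:t1} also gives $\norm{\nabla f(X^*)}\le(1+2\tau)\sqrt{N(f)}\le3\tau$. Combining this with Proposition~\ref{prop:fidelity}(2), we obtain
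\begin{align}\label{eq:close}
\norm{\nabla g^*(X^*)-\nabla g(X)}\le4\tau .
\end{align}
In particular, $g\mapsto\nabla g^*(X^*)$ is injective on $\cZ_t$. By dimension, it is an isomorphism onto $\mathcal E_t$.

The spaces $\cN_t^+(X)$ and $\cN_t(X^*)$ both have dimension $q_t$. By Proposition~\ref{prop:fidelity}(1), each unit vector of the first is within $\tau$ of the second. Hence $\norm{\Pi_t-\Pi_t^*}\le\tau$, and Eq.~\eqref{eq:close} yields
\begin{align}\label{eq:proj}
\norm{\Pi_t\nabla g(X)-\Pi_t^*\nabla g^*(X^*)}\le5\tau .
\end{align}
The space $\mathcal E_t$ has a subspace of dimension $b_t$ on which $\norm{\Pi_t^*u}\ge\theta\norm u$. Every gradient-normalized $g$ in its preimage satisfies
\begin{align}
\norm{\Pi_t\nabla g(X)}\ge\theta(1-4\tau)-5\tau\ge\theta-9\tau .
\end{align}
By the Courant--Fischer theorem, the same lower bound holds for every gradient-normalized $g\in\mathrm{span}(G_t)$. For such $g$, Eq.~\eqref{eq:proj} gives $\norm{\Pi_t^*\nabla g^*(X^*)}\ge\theta-14\tau>0$. By Lemma~\ref{lem:koszul} for $X^*$, the $\beta_t(X^*)$ polynomials $g^*$ with $g\in G_t$ are linearly independent modulo the space $\cL_t$ of $\cI^*$. They therefore form a basis of $\cI^*_{\le t}/\cL_t$.
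\end{proof}

The number $\kappa(X^*)$ depends on $K$. For $t>K$, the form $R_t$ can overestimate the derivatives of order $K+1$ by a factor that grows with $m$ and exponentially with $t-K$. This does not affect the constants in our theorems, but it can make $\kappa(X^*)$ small. If $K\ge T$, the form $R$ disappears, and the cost is still polynomial in $m$ and $K$ for fixed $n$. The next example shows that the tolerated noise can then have the best possible order.

\begin{example}
Let $X^*$ be a regular $m$-gon on the unit circle, with $m>2t$, $K\ge t$, and $\eta=1$. Then $H_{X^*}(t)=2t+1$, and $Q=\Gamma_0-\sum_{k=1}^t\eps^{2k}\Gamma_k$ on $\cT_t$. A harmonic polynomial $h=\mu_0+\mathrm{Re}\sum_{j=1}^t\mu_j(x+\mathrm{i}y)^j$, with $\mu_0$ real, satisfies
\begin{align}
\Gamma_0(h)=m\mu_0^2+\frac m2\sum_{j\ge1}|\mu_j|^2\quad\text{and}\quad\Gamma_1(h)=m\sum_{j\ge1}j^2|\mu_j|^2\le2t^2\Gamma_0(h).
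\end{align}
These polynomials form a space of dimension $2t+1$ that is closed under differentiation, so $\Gamma_k\le(2t^2)^k\Gamma_0$ on it. Thus $Q$ is positive definite on this space for $\eps<1/(2t)$. By Theorem~\ref{thm:main}(1), applied in both directions, every $X$ with $d(X,X^*)\le\delta<1/(4\sqrt2\,t)$ gives $|F_{\le t}|=2t+1$ at the threshold $\sqrt2\,\delta$.

In contrast, noise of size $\pi/(2t)$ can move all the points to the vertices of a regular $2t$-gon. The resulting list has Hilbert function at most $2t$, and it is an admissible perturbation of both itself and $X^*$. No method can therefore determine $H_{X^*}(t)$ at that noise level.
\end{example}

\section{Conclusion}
We extended the scaling consistency theorem of Kera and Hasegawa to affine maps and bounded noise, keeping the computation monomial-agnostic and polynomial-time. The resulting inequality has constants that are independent of the data and arbitrarily close to optimal. It leads to uniform perturbation bounds and to the retrieval of a minimal H-basis from noisy points. In exchange, the algorithm has a larger polynomial cost than the gradient-normalized VCA, and its vanishing polynomials are in general guaranteed to vanish within $c\eps$ rather than $\eps$. Our analysis assumes exact arithmetic, and the behavior of the algorithm in floating-point computation remains to be studied.

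\begin{thebibliography}{99}
\bibitem[Abbott et~al.(2008)]{abbott}
Abbott, J., Fassino, C., Torrente, M.-L., 2008. Stable border bases for ideals of points. Journal of Symbolic Computation 43(12), 883--894.

\bibitem[Chan and Ang(2026)]{chan}
Chan, E.~K.~W., Ang, A., 2026. Distributional algebro-geometric persistence (dAGP): Wasserstein-stable polynomial-relation signatures. arXiv:2611.26986.

\bibitem[Cohen-Steiner et~al.(2007)]{cseh}
Cohen-Steiner, D., Edelsbrunner, H., Harer, J., 2007. Stability of persistence diagrams. Discrete \& Computational Geometry 37, 103--120.

\bibitem[Fassino(2010)]{fassino}
Fassino, C., 2010. Almost vanishing polynomials for sets of limited precision points. Journal of Symbolic Computation 45(1), 19--37.

\bibitem[Heldt et~al.(2009)]{heldt}
Heldt, D., Kreuzer, M., Pokutta, S., Poulisse, H., 2009. Approximate computation of zero-dimensional polynomial ideals. Journal of Symbolic Computation 44(11), 1566--1591.

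\bibitem[Hirschowitz and Simpson(1996)]{hs}
Hirschowitz, A., Simpson, C., 1996. La r\'esolution minimale de l'id\'eal d'un arrangement g\'en\'eral d'un grand nombre de points dans $\mathbb P^n$. Inventiones Mathematicae 126, 467--503.

\bibitem[Kera(2022)]{kera2022}
Kera, H., 2022. Border basis computation with gradient-weighted normalization. In: Proceedings of ISSAC 2022, pp.~225--234.

\bibitem[Kera and Hasegawa(2019)]{kera2019}
Kera, H., Hasegawa, Y., 2019. Spurious vanishing problem in approximate vanishing ideal. IEEE Access 7, 178961--178976.

\bibitem[Kera and Hasegawa(2020)]{kera2020}
Kera, H., Hasegawa, Y., 2020. Gradient boosts the approximate vanishing ideal. In: Proceedings of AAAI 2020. arXiv:1911.04174.

\bibitem[Kera and Hasegawa(2021)]{kera2021}
Kera, H., Hasegawa, Y., 2021. Monomial-agnostic computation of vanishing ideals. arXiv:2101.00243.

\bibitem[Kera and Kehrein(2025)]{kehrein}
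Kera, H., Kehrein, A., 2025. Gradient-weighted, data-driven normalization for approximate border bases---concept and computation. arXiv:2506.09529.

\bibitem[Livni et~al.(2013)]{livni}
Livni, R., Lehavi, D., Schein, S., Nachliely, H., Shalev-Shwartz, S., Globerson, A., 2013. Vanishing component analysis. In: Proceedings of ICML 2013, pp.~597--605.

\bibitem[M\"oller and Sauer(2000)]{ms}
M\"oller, H.~M., Sauer, T., 2000. H-bases for polynomial interpolation and system solving. Advances in Computational Mathematics 12, 335--362.

\bibitem[N\'ed\'elec(1980)]{nedelec}
N\'ed\'elec, J.-C., 1980. Mixed finite elements in $\mathbb R^3$. Numerische Mathematik 35, 315--341.

\bibitem[Taubin(1991)]{taubin1991}
Taubin, G., 1991. Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. IEEE Transactions on Pattern Analysis and Machine Intelligence 13(11), 1115--1138.

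\bibitem[Taubin(1993)]{taubin1993}
Taubin, G., 1993. An improved algorithm for algebraic curve and surface fitting. In: Proceedings of ICCV 1993, pp.~658--665.
\end{thebibliography}

\end{document}
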